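\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\UU}{\mathfrak U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\mathsf d}

\title[On the number of attacks per data point]{On the number of attacks per data point needed to simulate Wasserstein ascent-descent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wasserstein ascent-descent algorithm of Garc\'ia Trillos and Garc\'ia Trillos attaches a list of weighted attacks to each data point. Its mean-field limit is known when the lists become infinitely long. We determine exactly how long they must be when the initial weights, and the speed at which weights are updated, can be chosen freely. Consider all payoffs whose first variation oscillates by at most $D$. The mean-field equation with reaction rate $\kappa$ can be recovered up to time $T$ if and only if the list lengths stochastically dominate the geometric law with mean $e^{\kappa DT}$. Thus a bounded average length suffices, although no bounded length does. For Lipschitz payoffs without transport, the optimal average is the spread of a metric measure space. Optimal lists converge at the rate of independent samples. For smooth payoffs and $N$ particles this is $N^{-1/2}$, against $N^{-1/3}$ for nested sampling. At bounded update speed we classify all valid initializations: apart from the known ones, they are exactly those with Poisson--Dirichlet limits.
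\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}

Adversarial training with a transport penalty can be written as a game
\begin{equation}\label{eq:game}
\min_{\nu\in\PP(\Theta)}\ \max_{\pi\in\PP(\Z^2):\,\pi_z=\mu}\U(\pi,\nu).
\end{equation}
Here $\mu$ is the data distribution, $\nu$ is a distribution of model parameters, and $\pi_z$ is the first marginal of $\pi$. A point $(z,x)$ in the support of $\pi$ is an attack that replaces the data point $z$ by $x$. Garc\'ia Trillos and Garc\'ia Trillos \cite{GT} proposed to solve \eqref{eq:game} with the system
\begin{equation}\label{eq:pde}
\begin{cases}
\partial_t\pi_t=-\eta_t\,\mathrm{div}_x(\pi_t\nabla_x\U_\pi)+\kappa\,\pi_t\big(\U_\pi-\int\U_\pi(z,x')\,d\pi_t(x'|z)\big),\\[2pt]
\partial_t\nu_t=\eta_t\,\mathrm{div}_\theta(\nu_t\nabla_\theta\U_\nu)-\kappa\,\nu_t\big(\U_\nu-\int\U_\nu\,d\nu_t\big),
\end{cases}
\end{equation}
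where the first variations $\U_\pi,\U_\nu$ are evaluated at $(\pi_t,\nu_t)$. They gave conditions under which its time averages are approximate Nash equilibria.

The conditional distribution in \eqref{eq:pde} keeps the first marginal fixed. It also makes the system expensive to simulate. In the algorithm of \cite{GT}, every data point has its own list of attacks, and weights are normalized within each list. If the lists have length one, the adversary's reaction term vanishes and the limit is wrong. Convergence is proved in \cite[Theorem 1.8]{GT} under the hypothesis that the lists approximate the conditionals $\pi_0(\cdot|z)$. For diffuse conditionals, this forces their lengths to diverge.

The conclusion of that theorem, however, concerns only the joint law $\pi_t$, in which the errors of different lists could cancel. This leads to our question: \emph{how many attacks per data point are needed to recover \eqref{eq:pde}, and which initializations recover it?}

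Throughout, $\Z=[0,1]^d$ and $\Theta\subset\R^{d'}$ is a compact convex body. We fix $\kappa>0$, a continuous function $\eta\ge0$, and initial measures $\nu_0$ and $\pi_0=\mu(dz)p_z(dx)$. We assume that the conditionals $p_z$ have no atoms.

\subsection{Algorithm}\label{sec:algo}

Take data points $z_1,\dots,z_n$. Give $z_i$ a list of $m_i$ attacks $x_{ij}$, with positive weights $w_{ij}$ summing to one over $j$. For a parameter $\beta\ge1$, let
\begin{equation}\label{eq:particles}
\begin{gathered}
\dot x_{ij}=\eta_t\nabla_x\U_\pi(z_i,x_{ij}),\qquad
\dot w_{ij}=\beta\kappa\,w_{ij}\Big(\U_\pi(z_i,x_{ij})-\sum_{k}w_{ik}\,\U_\pi(z_i,x_{ik})\Big),\\
\pi^n_t=\frac1n\sum_{i=1}^n\sum_{j=1}^{m_i}w_{ij}\,\delta_{(z_i,x_{ij})}.
\end{gathered}
\end{equation}
The learner's measure $\nu^n_t$ solves the second equation of \eqref{eq:pde} from a finitely supported $\nu_0^n$. All first variations are now evaluated at $(\pi^n_t,\nu^n_t)$. For $\beta=1$ this is the particle system of \cite{GT}. Our only change is that the adversary may update its weights faster than the equation being approximated prescribes.

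\begin{definition}
A \emph{scheme} specifies, for each $n$, a number $\beta_n\ge1$ and a possibly random initial configuration, neither depending on the payoff. We write
\[
P_i=\sum_jw_{ij}(0)\delta_{x_{ij}(0)},\qquad
\Lambda^n=\frac1n\sum_i\delta_{(z_i,P_i)},\qquad
q_n=\E\Big[\frac1n\sum_i\delta_{m_i}\Big].
\]
Thus $q_n$ is the law of the length of a typical list. The scheme is \emph{consistent} for $\U$ on $[0,T]$ if
\[
\sup_{t\le T}\big\{W_1(\pi^n_t,\pi_t)+W_1(\nu^n_t,\nu_t)\big\}\to0\quad\text{in probability},
\]
where $(\pi_t,\nu_t)$ solves \eqref{eq:pde} from $(\pi_0,\nu_0)$.
\end{definition}

We now describe the scheme that turns out to be optimal. Fix $T,D\in(0,\infty)$ and $L\in(0,\infty]$, and set
\begin{equation}\label{eq:rho}
\rho(x,x')=\kappa T\min\{D,\,L|x-x'|\},\qquad \rho(x,x)=0.
\end{equation}
Draw $z\sim\mu$. Given $z$, let $\{(a_j,x_j)\}_{j\ge1}$ be a Poisson process on $\R\times\Z$ with intensity $e^{-a}da\,p_z(dx)$. Concretely, $e^{-a_1}<e^{-a_2}<\cdots$ are the arrival times of a unit rate Poisson process, and the $x_j$ are independent samples from $p_z$. For $h\ge0$, call the index $j$ \emph{$h$-visible} if
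\begin{equation}\label{eq:visible}
a_j+h\ge a_k-\rho(x_j,x_k)\quad\text{for all }k.
\end{equation}
The set $V_h$ of such indices contains $1$ and is finite. For $\beta>1$ define
\begin{equation}\label{eq:Q}
m^*=\#V_0,\qquad
Q_\beta=\frac{\sum_{j\ge1}e^{\beta a_j}\delta_{x_j}}{\sum_{j\ge1}e^{\beta a_j}},\qquad
Q_{\beta,h}=\frac{\sum_{j\in V_h}e^{\beta a_j}\delta_{x_j}}{\sum_{j\in V_h}e^{\beta a_j}}.
\end{equation}
The series converge because $e^{-a_j}/j\to1$. The weights of $Q_\beta$ have the Poisson--Dirichlet law $\mathrm{PD}(1/\beta,0)$; see \cite{PY}.

\begin{definition}[Poisson scheme]
For $n\ge2$ let $\beta_n=2+(\log n)^2$ and $h_n=1/\log n$. The pairs $(z_i,P_i)$ are independent copies of $(z,Q_{\beta_n,h_n})$. The measure $\nu^n_0$ is the empirical measure of $n$ independent samples from $\nu_0$.
\end{definition}

\begin{example}\label{ex:geometric}
Let $L=\infty$ and $R=e^{\kappa DT+h}$. The $x_j$ are distinct, so $j$ is $h$-visible exactly when $e^{-a_j}\le Re^{-a_1}$. Given $a_1$, the number of such $j\ge2$ is Poisson with mean $(R-1)e^{-a_1}$. Since $e^{-a_1}$ is a standard exponential variable,
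\[
\Prob(\#V_h>k)=(1-1/R)^k .
\]
A list is therefore built as follows. Draw its length $m$ from this geometric law, and draw $m$ attacks from $p_z$. Give them weights proportional to $1,u_2^{-\beta},\dots,u_m^{-\beta}$, with the $u_j$ independent and uniform on $[1,R]$.
\end{example}

\subsection{Main results}

We use the regularity conditions on first variations from \cite{GT}, allowing the velocities to be tangent to the boundary.

\begin{assumption}\label{ass}
The functions $\U_\pi(\pi,\nu;z,x)$, $\U_\nu(\pi,\nu;\theta)$, $\nabla_x\U_\pi$ and $\nabla_\theta\U_\nu$ are bounded and Lipschitz in all their arguments, measures being compared in $W_1$. At boundary points, $\nabla_x\U_\pi$ lies in the tangent cone of $\Z$, and $-\nabla_\theta\U_\nu$ lies in that of $\Theta$.
\end{assumption}

Let $\UU(D,L)$ be the class of payoffs that satisfy Assumption \ref{ass} and
\[
|\U_\pi(\pi,\nu;z,x)-\U_\pi(\pi,\nu;z,x')|\le\min\{D,\,L|x-x'|\}\quad\text{for all }\pi,\nu,z\text{ and }x\ne x'.
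\]
Every payoff satisfying Assumption \ref{ass} belongs to $\UU(D,\infty)$ for some $D$. Our first result characterizes the possible laws of the list length.

\begin{theorem}[Number of attacks]\label{thm:number}
Let $T,D\in(0,\infty)$ and $L\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If a scheme is consistent on $[0,T]$ for every $\U\in\UU(D,L)$, then
\[
\liminf_{n\to\infty}q_n([k,\infty))\ge\Prob(m^*\ge k)\quad\text{for all }k\ge1.
\]
\item[(b)] Suppose that $L=\infty$ or $\eta\equiv0$. Let $q$ be a law on $\{1,2,\dots\}$ with $q([k,\infty))\ge\Prob(m^*\ge k)$ for all $k$. Then some scheme with $q_n\to q$ is consistent on $[0,T]$ for every $\U\in\UU(D,L)$.
\item[(c)] We have
\begin{equation}\label{eq:spread}
\E m^*=\bar m:=\int_\Z\int_\Z\frac{dp_z(x)}{\int e^{-\rho(x,x')}\,dp_z(x')}\,d\mu(z).
\end{equation}
If $L=\infty$, then $m^*$ is geometric with mean $e^{\kappa DT}$.
\end{enumerate}
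\end{theorem}

By Fatou's lemma, the average length in any scheme as in (a) is asymptotically at least $\bar m$. The Poisson scheme has average length $e^{h_n}\bar m\to\bar m$. So when $L=\infty$, for every $\eta$, a budget of $m>1$ attacks per data point on average is enough exactly up to time $(\log m)/(\kappa D)$.

\begin{remark}\label{rem:spread}
The integral against $p_z$ in \eqref{eq:spread} is Willerton's \emph{spread} \cite{Wi} of the metric measure space $(\Z,\rho,p_z)$. He introduced it as an effective number of points, and here it counts actual particles. If $L<\infty$ and the $p_z$ have densities bounded above and below, then $\int e^{-\rho(x,\cdot)}dp_z\asymp T^{-d}$ as $T\to\infty$. Hence $\bar m\asymp T^d$.
\end{remark}

Our second result says that the shortest lists lose nothing in the rate of convergence. Let $\mathcal F$ and $\mathcal G$ be sets of $1$-Lipschitz functions on $\Z^2$ and $\Theta$. For $e=(\pi,\nu)$ and $e'=(\pi',\nu')$ put
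\begin{equation}\label{eq:d}
\dd(e,e')=\sup_{\phi\in\mathcal F}\Big|\int\phi\,d(\pi-\pi')\Big|+\sup_{\psi\in\mathcal G}\Big|\int\psi\,d(\nu-\nu')\Big|.
\end{equation}
We call $\U$ \emph{$\dd$-regular} if Assumption \ref{ass} holds with measures compared in $\dd$. Taking all $1$-Lipschitz functions gives $\dd=W_1+W_1$, for which this is Assumption \ref{ass} itself. The error of independent sampling is measured by
\[
\varepsilon_n=n^{-1/2}+\sup_e\big(\E\,\dd(e^{(n)},e)^2\big)^{1/2},
\]
where $e^{(n)}$ consists of the empirical measures of $n$ independent samples from $\pi$ and from $\nu$. On a bounded Euclidean set, the expected $W_1$ error of an empirical measure is $O(n^{-c})$ for some $c>0$, uniformly in the law \cite{FG}. Hence $\varepsilon_n$ always decays at least like a power of $n$.

\begin{theorem}[Rate of the Poisson scheme]\label{thm:rate}
Let $\U$ be $\dd$-regular, and let $L_1$ be a Lipschitz constant of $\nabla_x\U_\pi$ in $x$. Suppose that $\U\in\UU\big(D,L\exp(-L_1\int_0^T\eta_t\,dt)\big)$. Then the Poisson scheme is consistent for $\U$ on $[0,T]$, and
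\[
\sup_{t\le T}\E\,\dd\big((\pi^n_t,\nu^n_t),(\pi_t,\nu_t)\big)\le C\varepsilon_n,
\]
with $C$ independent of $n$. The expected number of particles of both players is $N=n(1+e^{h_n}\bar m)$.
\end{theorem}

If $L=\infty$ or $\eta\equiv0$, the class in this statement is simply $\UU(D,L)$. If $\eta$ is integrable, as in the long-time results of \cite{GT}, then $L$ can be chosen finite and independent of $T$. In the setting of Remark \ref{rem:spread}, $O(T^d)$ attacks per data point then suffice on average.

\begin{example}[Shallow networks]
Let $\U(\pi,\nu)=\int[\ell(h_\nu(x),x)-c(z,x)]\,d\pi$, where $h_\nu=\int\sigma(\theta,\cdot)\,d\nu(\theta)$ and $\ell,\sigma,c$ are smooth. Add confining potentials to meet the boundary condition. Take for $\mathcal F,\mathcal G$ small balls in Sobolev spaces $H^s$ with $s$ large. The functions in Assumption \ref{ass} depend on $\pi$ and $\nu$ through integrals of functions with uniformly bounded $H^s$ norms, so $\U$ is $\dd$-regular. Dirac masses are bounded in the Hilbert space $H^{-s}$, so $\varepsilon_n=O(n^{-1/2})$. The error is thus $O(N^{-1/2})$.
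\end{example}

\begin{remark}[Comparison with nested sampling]
The initialization in \cite[Remark 1.9]{GT} has $\beta=1$ and $m$ independent, equally weighted attacks per data point. Take $\eta\equiv0$ and $\U=\int f(x)\,d\pi$, with $f$ not $p_z$-almost surely constant. By \eqref{eq:work} below,
\[
\kappa\int_0^T\E\int f\,d(\pi_t-\pi^n_t)\,dt=-\E\log\bar w,
\]
where, given $z$, $\bar w$ is the average of $m$ independent copies of $e^{\kappa Tf(x)}/\int e^{\kappa Tf}dp_z$. On compact subsets of $(0,\infty)$ we have $-\log u\ge1-u+c(u-1)^2$, so this bias is at least $c'/m$. Sampling the data adds an error of order $n^{-1/2}$, unless $\mu$ is a Dirac mass. The error on smooth test functions is therefore at least of order $\max\{m^{-1},n^{-1/2}\}\ge(nm)^{-1/3}$.

If lists of equal length are required, the rate in Theorem \ref{thm:rate} is reached with $m=O(\log n)$. Indeed, $\#V_h$ is dominated by the geometric variable of Example \ref{ex:geometric}. So all lists have length $O(\log n)$ outside an event of probability $1/n$, and shorter lists can be padded by splitting a particle into coincident copies.
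\end{remark}

The Poisson scheme lets $\beta_n$ grow. Our last result describes all consistent schemes for which it converges. For $\beta>1$ let $\Lambda_\beta$ be the law of $(z,Q_\beta)$, and let $\Lambda_1$ be the law of $(z,p_z)$. These are probability measures on the compact space $\Z\times\PP(\Z)$.

\begin{theorem}[Classification of initializations]\label{thm:class}
For a scheme with $\beta_n\to\beta\in[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $T,D,L>0$, the scheme is consistent on $[0,T]$ for every $\U\in\UU(D,L)$.
\item[(ii)] It is consistent on every bounded interval for every payoff satisfying Assumption \ref{ass}.
\item[(iii)] $\nu_0^n\to\nu_0$ and $\Lambda^n\to\Lambda_\beta$ weakly, in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Let the $z_i$ be distinct, and let $\upsilon_n$ be an optimal coupling of $\pi^n_{0,z}$ and $\mu$. Then $\Lambda^n\to\Lambda_1$ if and only if $\pi^n_{0,z}\to\mu$ and
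\[
\int W_1\big(\pi^n_0(\cdot|z'),p_z\big)\,d\upsilon_n(z',z)\to0.
\]
These conditions are sufficient because $\upsilon_n$ induces a coupling of $\Lambda^n$ and $\Lambda_1$. For necessity, choose a continuous map $z\mapsto\tilde p_z$ with $\int W_1(p_z,\tilde p_z)\,d\mu\le\epsilon$. The triangle inequality through $\tilde p_{z'}$ and $\tilde p_z$ bounds the upper limit by $2\epsilon$.

This is the hypothesis on conditionals in \cite[Theorem 1.8]{GT}, with the weight variable integrated out. Theorem \ref{thm:class} shows that it is necessary when $\beta=1$, and that it must fail when $\beta>1$.
\end{remark}

\subsection{Literature review}

Particle approximations of Fisher--Rao, Wasserstein--Fisher--Rao and replicator flows are studied in \cite{DE,CP,LLM,Bo}. In those works, weights are normalized over a whole population whose size diverges. Normalization within each data point is the distinctive feature of \eqref{eq:pde}, and the qualitative theorem of \cite{GT} is the only convergence result for its particle system that we know. A different way to economize on attacks, by sharing them among data points, is proposed in \cite{AS} for solving the inner maximization.

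The rate $N^{-1/3}$ is familiar from nested Monte Carlo \cite{Ra}. For static problems it can be improved by multilevel methods \cite{Gi}, which use signed combinations of estimators. The bias of self-normalized importance sampling can also be reduced by iterated resampling \cite{Ca}. Theorem \ref{thm:rate} concerns an interacting system with positive weights and no randomness after time zero.

The tilting identity in Lemma \ref{lem:poisson}(a) is classical. It is the invariance property of Ruelle's Poisson weights in spin glass theory \cite{Ru,PY}. It also underlies the Gumbel-max method, A$^*$ sampling and the Poisson functional representation \cite{MTM,Ma,LE}. Discarding Poisson points that cannot win, given bounds on the tilt, is the idea of A$^*$ sampling. The rule \eqref{eq:visible} with $h=0$ is the one that selects the nuclei of a Johnson--Mehl tessellation \cite{Mo}. The spread in \eqref{eq:spread} is also the Shtarkov sum \cite{Sh} of the family of $\rho$-Lipschitz tilts of $p_z$.

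Our converse results are related in spirit to Yellott's characterization of the Gumbel law \cite{Ye}, and to the characterization of quasi-stationary point processes by Ruzmaikina and Aizenman \cite{RA}. We borrow from random utility theory the observation that expected maxima determine the law of utility differences \cite{FMB}.

We add three things to these ideas. First, we show that every consistent scheme must reproduce the Poisson structure, with or without transport. Second, we deduce the exact constraint on the whole law of the list length. Third, we prove a stability estimate for the interacting system that is uniform in $\beta$. The usual Gronwall argument loses a factor $e^{C\beta}$, which would destroy the rate.

\subsection{Outline}

Section \ref{sec:tilt} rewrites the dynamics in terms of exponential tilts and records the properties of Poisson lists. Section \ref{sec:upper} proves Theorem \ref{thm:rate} and parts (b) and (c) of Theorem \ref{thm:number}. Section \ref{sec:lower} proves Theorem \ref{thm:class} and part (a). Section \ref{sec:concl} discusses limitations and open questions.

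\section{Interpretation of the dynamics through exponential tilts}\label{sec:tilt}

\subsection{Notation}

We write $Q(\phi)=\int\phi\,dQ$, and $\|\cdot\|$ for the total variation norm. For a probability measure $Q$ and a bounded function $g$, let
\[
\T_gQ=\frac{e^gQ}{Q(e^g)},\qquad S_\beta(Q,g)=\frac1\beta\log Q(e^{\beta g}),\qquad\Delta(Q)=1-\max_xQ(\{x\}).
\]
For every $\beta$,
\begin{equation}\label{eq:Slip}
|S_\beta(Q,g)-S_\beta(Q,g')|\le\|g-g'\|_\infty .
\end{equation}
We denote by $\LL$ the set of continuous $g:\Z\to\R$ such that $|g(x)-g(x')|\le\rho(x,x')$ for all $x,x'$. It is closed under maxima, minima and addition of constants. Constants $C$ may depend on the payoff, the domains, $\kappa$, $\eta$ and $T$, but not on $n$ or $\beta$.

\subsection{Lagrangian formulation}

Let $e=(e_t)_{t\le T}$ be a continuous path in $\PP(\Z^2)\times\PP(\Theta)$. Let $X^e_t(z,\cdot)$ and $Y^e_t$ be the flows of $\eta_t\nabla_x\U_\pi(e_t;z,\cdot)$ and $-\eta_t\nabla_\theta\U_\nu(e_t;\cdot)$. By Assumption \ref{ass} they preserve $\Z$ and $\Theta$. Define the \emph{gains}
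\[
G^e_t(z,x)=\kappa\int_0^t\U_\pi\big(e_s;z,X^e_s(z,x)\big)\,ds,\qquad
H^e_t(\theta)=-\kappa\int_0^t\U_\nu\big(e_s;Y^e_s(\theta)\big)\,ds .
\]
For $\Lambda\in\PP(\Z\times\PP(\Z))$, $\beta\ge1$ and $\sigma\in\PP(\Theta)$, set
\begin{equation}\label{eq:Psi}
\Psi^{\Lambda,\beta,\sigma}_t(e)=\Big(\int\delta_z\otimes X^e_t(z,\cdot)_\#\T_{\beta G^e_t(z,\cdot)}P\;d\Lambda(z,P),\ \ (Y^e_t)_\#\T_{H^e_t}\sigma\Big).
\end{equation}
Integrating the equations for the weights shows that the particle system is a fixed point of $\Psi^{\Lambda^n,\beta_n,\nu^n_0}$. As in \cite{GT}, we solve \eqref{eq:pde} along characteristics. Its solution is thus the fixed point of $\Psi^{\Lambda_1,1,\nu_0}$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\U$ be $\dd$-regular. There is a constant $C_0$, independent of $(\Lambda,\beta,\sigma)$, such that for any two paths $e,e'$, with $I_t=\int_0^t\dd(e_s,e'_s)\,ds$,
\begin{equation}\label{eq:crude}
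\dd(\Psi_t(e),\Psi_t(e'))\le C_0\beta I_t .
\end{equation}
If $C_0\beta I_t\le1$, then also
\begin{equation}\label{eq:fine}
\dd(\Psi_t(e),\Psi_t(e'))\le C_0(1+A_t)I_t,\qquad A_t:=\beta\int\Delta\big(\T_{\beta G^e_t(z,\cdot)}P\big)\,d\Lambda(z,P).
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's inequality, the flows and gains associated with $e$ and $e'$ differ at time $t$ by at most $C_1I_t$ in the supremum norm.

Let $Q$ be a probability measure, let $x_0$ maximize $Q(\{x\})$, and let $\|u\|_\infty\le1$. Then $\|e^{u-u(x_0)}Q-Q\|\le(e^{2\|u\|_\infty}-1)\Delta(Q)$. Normalizing the first measure at most doubles this bound, so
\[
\|\T_uQ-Q\|\le13\,\|u\|_\infty\,\Delta(Q).
\]
Suppose that $C_1\beta I_t\le1$. Apply this inequality to $Q=\T_{\beta G^e_t}P$ and $u=\beta(G^{e'}_t-G^e_t)$, and also to $Q=\T_{H^e_t}\sigma$ and $u=H^{e'}_t-H^e_t$. The test functions in \eqref{eq:d} are $1$-Lipschitz on bounded sets. Changing the tilts in \eqref{eq:Psi} therefore costs at most $C(1+A_t)I_t$, and changing the flows costs at most $2C_1I_t$.

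This proves \eqref{eq:fine} for $C_0\ge C_1$ large enough. Since $A_t\le\beta$, it also proves \eqref{eq:crude} when $C_1\beta I_t\le1$. In the remaining case, \eqref{eq:crude} holds because $\dd$ is bounded.
\end{proof}

With $\dd=W_1+W_1$, inequality \eqref{eq:crude} shows that an iterate of $\Psi$ is a contraction on continuous paths. The fixed points above therefore exist and are unique.

\subsection{Poisson lists}

In the next lemma we condition on $z$ and write $p=p_z$. The analogue of $S_\beta(Q_\beta,g)$ for $\beta=\infty$ is
\[
S^*(g)=\max_j\,(a_j+g(x_j))-\max_ja_j .
\]

\begin{lemma}\label{lem:poisson}
Let $\beta>1$ and $h\ge0$.
\begin{enumerate}
\item[(a)] For $g\in C(\Z)$, we have $\E\,\T_{\beta g}Q_\beta=\T_gp$ and $\E S_\beta(Q_\beta,g)=\E S^*(g)=\log p(e^g)$.
\item[(b)] $\displaystyle\E\,\#V_h=e^h\int\frac{dp(x)}{p(e^{-\rho(x,\cdot)})}$.
\item[(c)] For $g\in\LL$,
\[
\E\|\T_{\beta g}Q_{\beta,h}-\T_{\beta g}Q_\beta\|\le\frac{2e^{-h(\beta-1)}}{\beta-1},\qquad
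\E\,\Delta(\T_{\beta g}Q_{\beta,h})\le\frac1{\beta-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a_j'=a_j+g(x_j)-\log p(e^g)$. By the mapping theorem \cite{LP}, $\{(a'_j,x_j)\}$ is a Poisson process with intensity $e^{-a}da\,\T_gp(dx)$. When its points are ranked by height, their positions are independent samples from $\T_gp$, independent of the heights. The measure $\T_{\beta g}Q_\beta$ has weights proportional to $e^{\beta a'_j}$, so its mean is $\T_gp$.

Next, $\frac d{ds}S_\beta(Q_\beta,sg)=(\T_{\beta sg}Q_\beta)(g)$ has mean $(\T_{sg}p)(g)=\frac d{ds}\log p(e^{sg})$. Integrating over $s\in[0,1]$ gives the formula for $\E S_\beta$. Finally, $S^*(g)-\log p(e^g)=\max a'_j-\max a_j$ is a difference of two standard Gumbel variables, and so has mean zero.

(b) A point added at $(a,x)$ is $h$-visible when the region $\{(a',x'):a'>a+h+\rho(x,x')\}$ is empty. This region has intensity $e^{-a-h}p(e^{-\rho(x,\cdot)})$. The Mecke formula \cite{LP} gives
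\[
\E\,\#V_h=\int_\Z\int_\R e^{-a}\exp\big(-e^{-a-h}p(e^{-\rho(x,\cdot)})\big)\,da\,dp(x),
\]
which is the stated integral.

(c) Let $b=\max_ka'_k$. If $j\notin V_h$, then $a_j+h<a_k-\rho(x_j,x_k)$ for some $k$. Since $g\in\LL$, this implies $a'_j<b-h$. In particular, the index attaining $b$ belongs to $V_h$. Let
\[
\tau_h=\sum_{j:\,a'_j<b-h}e^{\beta(a'_j-b)}.
\]
The indices outside $V_h$ carry mass at most $\tau_h$ in $\T_{\beta g}Q_\beta$. Hence the norm in (c) is at most $2\tau_h$. Likewise, $\Delta(\T_{\beta g}Q_{\beta,h})\le\tau_0$. Given $b$, the other heights form a Poisson process with intensity $e^{-a}da$ on $(-\infty,b)$. Since $\E e^{-b}=1$,
\[
\E\tau_h=\E\int_{-\infty}^{b-h}e^{\beta(a-b)}e^{-a}\,da=\frac{e^{-h(\beta-1)}}{\beta-1}.\qedhere
\]
\end{proof}

The second bound in (c) cancels the factor $\beta$ in the definition of $A_t$. A single list can be very sensitive to a change of the gain, but the average sensitivity is bounded.

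\section{From Poisson lists to the mean-field PDE}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The particle count follows from Lemma \ref{lem:poisson}(b). Write $\beta=\beta_n$ and $h=h_n$. Let $e$ be the solution of \eqref{eq:pde}, with flows and gains $X,Y,G,H$. Each $X_s(z,\cdot)$ has Lipschitz constant at most $\exp(L_1\int_0^T\eta_t\,dt)$. The hypothesis on $\U$ therefore gives $G_t(z,\cdot)\in\LL$ for all $z$ and all $t\le T$.

Let $e^n$ be the particle system. Let $\hat e=(\hat\pi,\hat\nu)=\Psi^{\Lambda^n,\beta,\nu^n_0}(e)$ describe the same particles driven by the mean-field solution. Put
\[
\delta_t=\dd(e^n_t,e_t),\qquad I_t=\int_0^t\delta_s\,ds,\qquad F_t=\dd(\hat e_t,e_t).
\]

\emph{Step 1: $\E F_t^2\le C\varepsilon_n^2$.} Let $\check\pi_t$ be obtained from $\hat\pi_t$ by replacing each $P_i$ with its untruncated version $Q^i_\beta$. Since $h(\beta-1)\ge\log n$, Lemma \ref{lem:poisson}(c) gives
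\[
\E\|\hat\pi_t-\check\pi_t\|^2\le2\,\E\|\hat\pi_t-\check\pi_t\|\le4/n .
\]
Given the data and the Poisson processes, draw independent $y_i\sim\T_{\beta G_t(z_i,\cdot)}Q^i_\beta$. By Lemma \ref{lem:poisson}(a), the points $(z_i,X_t(z_i,y_i))$ are, unconditionally, independent samples from $\pi_t$. The conditional mean of their empirical measure is $\check\pi_t$. Jensen's inequality gives $\E\sup_{\phi\in\mathcal F}|(\check\pi_t-\pi_t)(\phi)|^2\le\varepsilon_n^2$.

For the learner, let $\theta_1,\dots,\theta_n$ be the initial particles and let $r=e^{H_t}/\nu_0(e^{H_t})$. Then $r\le R$ for a constant $R\ge1$. Fix $\theta_\circ\in\Theta$ and normalize each $\psi\in\mathcal G$ by $\psi(\theta_\circ)=0$. We have
\[
(\hat\nu_t-\nu_t)(\psi)=\hat\nu_t(\psi)\Big(1-\frac1n\sum_kr(\theta_k)\Big)+\Big(\frac1n\sum_kr(\theta_k)\psi(Y_t(\theta_k))-\nu_t(\psi)\Big).
\]
The supremum over $\psi$ of the first term is $O(n^{-1/2})$ in $L^2$. For the second, let $\zeta_k=Y_t(\theta_k)$ with probability $r(\theta_k)/R$, and let $\zeta_k=\theta_\circ$ otherwise. The $\zeta_k$ are independent with law $\lambda=R^{-1}\nu_t+(1-R^{-1})\delta_{\theta_\circ}$. The second term is $R$ times the conditional mean of $\frac1n\sum_k\psi(\zeta_k)-\lambda(\psi)$ given the $\theta_k$. By Jensen's inequality, its supremum has $L^2$ norm at most $R\varepsilon_n$.

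\emph{Step 2: the sensitivity.} The quantity $A_t$ in \eqref{eq:fine} is the average of the independent variables $\beta\Delta(\T_{\beta G_t(z_i,\cdot)}P_i)$. They lie in $[0,\beta]$. By Lemma \ref{lem:poisson}(c), their mean is at most $\beta/(\beta-1)\le2$, so their variance is at most $2\beta$. The same bounds hold for their averages over $[0,T]$. Consequently
\[
\E A_t^2\le4+\frac{2\beta}n\le C,\qquad\Prob\Big(\int_0^TA_t\,dt>3T\Big)\le\frac{2\beta}n.
\]

\emph{Step 3: closing the estimate.} Let $K=e^{4C_0T}$ and
\[
\Omega=\Big\{\int_0^TA_t\,dt\le3T,\quad C_0\beta K\int_0^TF_t\,dt<1\Big\}.
\]
Since $e^n$ is the fixed point of $\Psi^{\Lambda^n,\beta,\nu^n_0}$, inequality \eqref{eq:fine} gives
\[
I_t'=\delta_t\le F_t+C_0(1+A_t)I_t\qquad\text{as long as }C_0\beta I_t\le1.
\]
On $\Omega$, Gronwall's inequality yields $I_t\le K\int_0^TF_s\,ds<1/(C_0\beta)$ for these times. By continuity, the condition $C_0\beta I_t\le1$ holds on all of $[0,T]$. Thus, on $\Omega$,
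\[
\delta_t\le F_t+C_0K(1+A_t)\int_0^TF_s\,ds.
\]
By the Cauchy--Schwarz inequality and Steps 1 and 2, the right-hand side has mean at most $C\varepsilon_n$. Moreover,
\[
\Prob(\Omega^c)\le2\beta/n+C\beta^2\varepsilon_n^2\le C\varepsilon_n,
\]
because $1/n\le\varepsilon_n^2$ and $\beta_n^2\varepsilon_n\to0$. As $\delta_t$ is bounded, we conclude that $\E\delta_t\le C\varepsilon_n$.

\emph{Step 4: consistency.} Apply the above with $\dd=W_1+W_1$. Positions move at bounded speed, and logarithms of weights move at speed at most $C\beta$. So $t\mapsto\delta_t$ is bounded and $C\beta$-Lipschitz, which implies $(\sup_t\delta_t)^2\le C\beta I_T$. The mean of the right-hand side is at most $C\beta_n\varepsilon_n$, and this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}(b) and (c)]
Part (c) follows from Lemma \ref{lem:poisson}(b) and Example \ref{ex:geometric} with $h=0$.

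For (b), Theorem \ref{thm:rate} shows that the Poisson scheme is consistent for every $\U\in\UU(D,L)$. Let $m^*_i\le m_i$ be the number of $0$-visible indices in its $i$-th list. Then
\[
\Prob(m_i\ne m_i^*)\le\E(m_i-m_i^*)=(e^{h_n}-1)\bar m\to0 .
\]
By stochastic domination, on an enlarged probability space there are variables $K_i\ge m^*_i$ with law $q$. If $K_i>m_i$, split one particle of the list into $K_i-m_i+1$ coincident copies that share its weight. This does not change $(\pi^n_t,\nu^n_t)$. The new length is $\max\{K_i,m_i\}$, which equals $K_i$ with probability tending to one.
\end{proof}

\section{From the mean-field PDE back to the lists}\label{sec:lower}

We now show that consistency forces the Poisson structure. The tilted lists are unstable under small changes of the gain when $\beta$ is large. We therefore work with $S_\beta$, which is stable by \eqref{eq:Slip}. All arguments in this section apply equally to schemes defined only along a subsequence.

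\subsection{What a consistent scheme must reproduce}

\begin{lemma}\label{lem:free}
Suppose that a scheme is consistent on $[0,T]$ for every $\U\in\UU(D,L)$. Then, for all $\chi\in C(\Z)$ and $g\in\LL$,
\begin{equation}\label{eq:free}
\int\chi(z)\,S_{\beta_n}(P,g)\,d\Lambda^n(z,P)\to\int\chi(z)\log p_z(e^g)\,d\mu(z)\quad\text{in }L^1(\Prob).
\end{equation}
\end{lemma}

\begin{proof}
Consider a payoff $\U(\pi,\nu)=\int f(x)\,d\pi$ in $\UU(D,L)$. Its flow $X_t$ and gain $G_t$ depend neither on $z$ nor on the path $e$. We have $G_0=0$ and
\[
\frac d{dt}S_\beta(P,G_t)=\kappa\,(\T_{\beta G_t}P)(f\circ X_t).
\]
By \eqref{eq:Psi}, it follows that
\begin{equation}\label{eq:work}
\int\chi(z)\,S_{\beta_n}(P,G_T)\,d\Lambda^n=\kappa\int_0^T\!\!\int\chi(z)f(x)\,d\pi^n_t\,dt .
\end{equation}
The same identity holds with $(\Lambda_1,1,\pi_t)$ in place of $(\Lambda^n,\beta_n,\pi^n_t)$. Consistency and boundedness give \eqref{eq:free} for $g=G_T$. By \eqref{eq:Slip}, it remains to approximate every $g\in\LL$ uniformly by such gains.

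We may assume that $g$ is smooth. Indeed, composing with the projection of $\R^d$ onto $\Z$ and then mollifying preserves the bound that defines $\LL$. We construct a payoff whose flow is trapped in small cubes. Choose a smooth $s_k:[0,1]\to[0,1]$ with
\[
s_k(0)=0,\qquad s_k(1)\ge1-1/k,\qquad0\le s_k'\le1,\qquad s_k'(i/k)=0\quad(i=0,\dots,k).
\]
Then $|s_k(u)-u|\le1/k$. Writing $x=(x^1,\dots,x^d)$, set
\[
f(x)=(\kappa T)^{-1}g\big(s_k(x^1),\dots,s_k(x^d)\big).
\]
We have $|f(x)-f(x')|\le\min\{D,L|x-x'|\}$. Also $\partial_lf=0$ on each hyperplane $\{x^l=i/k\}$, including the faces of $\Z$. Hence the payoff belongs to $\UU(D,L)$.

These hyperplanes are invariant under the flow, so by uniqueness no trajectory crosses one. Each coordinate therefore moves by at most $1/k$, whatever $\eta$ is. It follows that $\|G_T-g\|_\infty\le2\sqrt d\,\|\nabla g\|_\infty/k$.
\end{proof}

The payoffs in this proof are linear. The converse results below thus remain true if consistency is required only for convex-concave games.

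\subsection{The case of bounded speed}

\begin{proof}[Proof of Theorem \ref{thm:class}]
It is clear that (ii) implies (i).

\emph{(iii) implies (ii).} Let $e$ solve \eqref{eq:pde} and let $\dd=W_1+W_1$. We have $\Psi^{\Lambda_\beta,\beta,\nu_0}(e)=e$. This holds by definition if $\beta=1$, and by Lemma \ref{lem:poisson}(a) if $\beta>1$. The flows and gains of $e$ are continuous, so $\Psi_t^{\Lambda,\beta',\sigma}(e)$ is jointly continuous in $(t,\Lambda,\beta',\sigma)$. It is thus uniformly continuous when $t$ and $\beta'$ are bounded. Consequently
\[
F:=\sup_{t\le T}\dd\big(\Psi_t^{\Lambda^n,\beta_n,\nu^n_0}(e),e_t\big)\to0\quad\text{in probability}.
\]
By \eqref{eq:crude} and Gronwall's inequality, $\sup_{t\le T}\dd(e^n_t,e_t)\le F\exp(C_0\beta_nT)$.

\emph{(i) implies (iii).} Consistency at $t=0$ shows that $\nu^n_0\to\nu_0$, and that the first marginal of $\Lambda^n$ tends to $\mu$. Every subsequence has a further subsequence along which, almost surely, these limits hold and \eqref{eq:free} holds for a countable dense set of pairs $(\chi,g)$. By \eqref{eq:Slip} it then holds for all pairs.

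Fix such a realization and a limit point $\Lambda$ of $\Lambda^n$. Since $S_\beta(P,g)$ is jointly continuous in $(\beta,P)$,
\begin{equation}\label{eq:ident}
\int\chi(z)S_\beta(P,g)\,d\Lambda=\int\chi(z)\log p_z(e^g)\,d\mu\qquad\text{for all }\chi\in C(\Z),\ g\in\LL.
\end{equation}
The measure $\Lambda_\beta$ also satisfies \eqref{eq:ident}, by definition or by Lemma \ref{lem:poisson}(a).

Let $f$ be Lipschitz on $\Z$. For small $|s|$, the function $g=\beta^{-1}\log(1+sf)$ lies in $\LL$, and $\beta S_\beta(P,g)=\log(1+sP(f))$. Expanding in powers of $s$ gives
\[
\int\chi(z)P(f)^k\,d\Lambda=\int\chi(z)P(f)^k\,d\Lambda_\beta\qquad\text{for all }k\ge1.
\]
This also holds for $k=0$, since both first marginals are $\mu$. By polarization, the two measures agree on all functions $\chi(z)P(f_1)\cdots P(f_k)$ with Lipschitz $f_l$. These functions span an algebra that contains the constants and separates the points of $\Z\times\PP(\Z)$. The Stone--Weierstrass theorem gives $\Lambda=\Lambda_\beta$. By compactness, $\Lambda^n\to\Lambda_\beta$ almost surely along the chosen subsequence, which proves (iii).
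\end{proof}

\subsection{The case of diverging speed}

Let $(z^n,P^n)$ be a random pair with law $\E\Lambda^n$, so that $P^n$ is a typical list. From now on, the law of $S^*$ includes the average over $z\sim\mu$.

\begin{lemma}\label{lem:fdd}
Under the hypothesis of Lemma \ref{lem:free}, suppose that $\beta_n\to\infty$. Then, for all $g_1,\dots,g_r\in\LL$,
\[
\big(S_{\beta_n}(P^n,g_l)\big)_{l\le r}\to\big(S^*(g_l)\big)_{l\le r}\quad\text{in law}.
\]
\end{lemma}

\begin{proof}
Set $g_0=0$. For $c\in\R^{r+1}$, the function $g=\max_{0\le l\le r}(g_l+c_l)$ belongs to $\LL$. The function $e^{\beta g}$ is at least each $e^{\beta(g_l+c_l)}$ and at most their sum. Therefore
\[
0\le S_\beta(P,g)-\max_l\big(S_\beta(P,g_l)+c_l\big)\le\frac{\log(r+1)}\beta .
\]
Also $S^*(g)=\max_l(S^*(g_l)+c_l)$, and $S_\beta(P,0)=S^*(0)=0$. By Lemma \ref{lem:free} with $\chi=1$ and Lemma \ref{lem:poisson}(a), $\E S_{\beta_n}(P^n,g)\to\E S^*(g)$.

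The vectors in the statement are uniformly bounded. By the above, any subsequential limit $(\xi_l)_{l\le r}$ satisfies
\[
\E\max\{c_0,\xi_1+c_1,\dots,\xi_r+c_r\}=\E\max\{c_0,S^*(g_1)+c_1,\dots,S^*(g_r)+c_r\}
\]
for all $c$. The right derivative of the left-hand side in $c_0$, at $c_0=0$, is $\Prob(\xi_l\le-c_l\text{ for all }l)$. The same computation applies to the right-hand side. So the two vectors have the same distribution function.
\end{proof}

It remains to read off the number of particles from finitely many values of $S_\beta$.

\begin{proof}[Proof of Theorem \ref{thm:number}(a)]
Fix $k$. Pass to a subsequence that realizes the lower limit and along which $\beta_n\to\beta\in[1,\infty]$. We have
\[
q_n([k,\infty))\ge\Prob(\#\operatorname{supp}P^n\ge k).
\]

\emph{Step 1: finite $\beta$.} If $\beta<\infty$, Theorem \ref{thm:class} gives $\E\Lambda^n\to\Lambda_\beta$. The set $\{\#\operatorname{supp}P\ge k\}$ is open. It has full $\Lambda_\beta$-measure, because the $p_z$ have no atoms. By the portmanteau theorem, the lower limit is one. From now on we assume that $\beta=\infty$.

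\emph{Step 2: certificates.} For $y\in\Z$, $\lambda\in(0,L)$ and $\epsilon\in(0,D)$, define
\[
g_{y,\lambda}(x)=-\kappa T\min\{D,\lambda|x-y|\},\qquad g_{y,\lambda,\epsilon}=\min\{g_{y,\lambda},-\kappa T\epsilon\}.
\]
Both functions lie in $\LL$, and they differ only on the open ball $B(y,\epsilon/\lambda)$. A \emph{certificate} is a family of $k$ triples $(y,\lambda,\epsilon)$ with rational entries whose balls are pairwise disjoint. A functional $S$ on $\LL$ \emph{passes} the certificate if
\begin{equation}\label{eq:pass}
S(g_{y,\lambda})>S(g_{y,\lambda,\epsilon})
\end{equation}
for each of its triples. If $S_{\beta_n}(P,\cdot)$ passes a certificate, then $P$ charges each of the $k$ balls, so $\#\operatorname{supp}P\ge k$.

Passing at least one of finitely many given certificates is an open condition on finitely many values of $S$. We apply Lemma \ref{lem:fdd} and the portmanteau theorem to such a finite family. We then let the family increase to the countable set of all certificates. This gives
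\[
\liminf_nq_n([k,\infty))\ge\Prob(S^*\text{ passes some certificate}).
\]

\emph{Step 3: visible points give a certificate.} Almost surely the $x_j$ are distinct. Almost surely, also, $a_l-a_j\ne\rho(x_j,x_l)$ for all $l\ne j$, because $a_l-a_j$ has a continuous law and is independent of the positions.

Let $j\in V_0$. Then $a_l-\rho(x_j,x_l)<a_j$ for all $l\ne j$. Only finitely many $l$ have $a_l\ge a_j-1$, and $g_{x_j,\lambda}(x_l)\to-\rho(x_j,x_l)$ as $\lambda\uparrow L$. So there are a rational $\lambda\in(0,L)$ and a number $\gamma>0$ with
\[
a_l+g_{x_j,\lambda}(x_l)\le a_j-\gamma\quad\text{for all }l\ne j .
\]
Take a rational $\epsilon\in(0,D)$ with $2\kappa T\epsilon<\gamma$, and a rational $y\in\Z$ with $\lambda|y-x_j|<\epsilon$. Then $\|g_{y,\lambda}-g_{x_j,\lambda}\|_\infty<\kappa T\epsilon$, and hence
\[
\max_l\big(a_l+g_{y,\lambda,\epsilon}(x_l)\big)\le a_j-\kappa T\epsilon<a_j+g_{y,\lambda}(x_j).
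\]
Thus $S^*$ satisfies \eqref{eq:pass} for this triple. Its ball lies in $B(x_j,2\epsilon/\lambda)$, and $\epsilon$ can be taken arbitrarily small.

If $m^*\ge k$, we carry out this construction for $k$ indices of $V_0$, with disjoint balls. We obtain a certificate that $S^*$ passes. The probability in Step 2 is therefore at least $\Prob(m^*\ge k)$.
\end{proof}

\begin{remark}[Bounded lists fail even for very smooth payoffs]
The payoffs in Lemma \ref{lem:free} have large second derivatives. These are not needed to rule out lists of bounded length. Suppose that the $p_z$ have positive densities and that all lists are shorter than $k$. Take nonzero smooth functions $f_1,\dots,f_k\ge0$ with disjoint supports in the interior of $\Z$, as small as we wish in any $C^r$ norm. Let $G^l$ be the gain of $f_l$ at time $T$.

For $J\subset\{1,\dots,k\}$, the gain of $\sum_{l\in J}f_l$ is $G^J=\sum_{l\in J}G^l$. Every list $P$ misses one of the supports, so $\sum_J(-1)^{\#J}S_\beta(P,G^J)=0$. On the other hand, with $u_l=p_z(e^{G^l}-1)>0$,
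\[
\sum_J(-1)^{\#J}\log p_z(e^{G^J})=-\int_0^\infty\prod_{l=1}^k(1-e^{-su_l})\,\frac{e^{-s}}s\,ds<0 .
\]
By \eqref{eq:work}, the scheme is inconsistent for one of these $2^k$ payoffs.
\end{remark}

\section{Conclusions}\label{sec:concl}

At the nominal update speed, the lists in the ascent-descent algorithm must approximate the conditional distributions, as assumed in \cite{GT}. At any larger fixed speed they must approach Poisson--Dirichlet lists, and their lengths still diverge. Once the speed is allowed to grow, a bounded average length is enough. For payoffs of bounded oscillation, the shortest possible lists have geometric lengths, and they achieve the rate of independent sampling.

Several questions remain. When $L<\infty$ and transport is present, we have a lower bound and a consistent scheme for a smaller class of payoffs, but not the exact threshold. Nor do we know the threshold under a fixed bound on second derivatives. That class of gains is not closed under maxima, so the proof of Lemma \ref{lem:fdd} does not apply. We have worked in continuous time, and the effect of a large $\beta$ on time discretization deserves study.

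Finally, our lower bounds concern the approximation of the trajectory of \eqref{eq:pde}. A method that only has to reach an approximate equilibrium of \eqref{eq:game} need not follow that trajectory, and may need fewer attacks.

\end{document}
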